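# A Sharp Rank Threshold in Distribution-Free Prediction of Ordered Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how far into the extremes ordered random effects can be predicted when their distribution is unrestricted and the errors are normal with known variance. Let the target be the $k$th largest of $m$ effects, where $k=m^{1-r+o(1)}$ and $0<r\le1$. Procedures must be valid for every effect distribution, and are evaluated at one with Gaussian-type tails and shrinkage factor $\gamma$. We prove that vanishing relative error is possible if and only if
$$r\le\kappa=\frac{\sqrt{1-\gamma^2}}{\operatorname{arccosh}(1/\gamma)}.$$
For larger $r$, up to the maximum itself, we find to first order both endpoints of the shortest valid prediction interval and the locally minimax shrinkage factor. For normal effects we give a necessary and sufficient condition on $k$ for vanishing absolute error. We also determine the threshold in the equal variance Fay–Herriot model with normal-like covariates. There the largest area mean is predictable with vanishing relative error exactly when the variance of the regression part is at least the sampling variance.

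*Key words and phrases:* Deconvolution, Empirical Bayes, Fay–Herriot model, Hermite functions, Order statistics, Shrinkage.

## 1 Introduction

Consider the model
$$y_i=\theta_i+e_i,\qquad i=1,\ldots,m. \tag{1}$$
The errors $e_i\sim N(0,\sigma_i^2)$ are independent with known variances. The effects $\theta_i$ are independent of the errors and iid from an unknown distribution $G$. Write $\theta_{[k]}$ and $y_{[k]}$ for the $k$th largest effect and observation. The first few ranks are often the ones of interest, as in reports of the highest disease rate (Wright, Stern and Cressie, 2003) or the range of small area means (Judkins and Liu, 2000).

For equal variances, Malinovsky and Rinott (2010) studied the predictors $\mu+\lambda(y_{[k]}-\mu)$. Guha, Roy, Malinovsky and Datta (2016) found the limit of the best $\lambda$ under squared error averaged over all ranks. For normal effects it is the factor $\sqrt\gamma$ of Louis (1984), where $\gamma$ is the factor of the best linear unbiased predictor (BLUP). Guha et al. left open the choice of different shrinkage for different ranks, and the distribution-free use of covariates.

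An average over ranks says little about the extremes. Normal theory still recommends $\sqrt\gamma$ there, but the recommendation may only extrapolate an assumed tail. Deconvolution theory treats fixed quantiles (Hall and Lahiri, 2008) and Wasserstein losses, which again average over ranks (Dedecker and Michel, 2013; Rigollet and Weed, 2019). Morozov (2022) treats extreme quantiles when the noise vanishes asymptotically. Closest to our question is the detection boundary of Cai, Jeng and Jin (2011), which says how many outliers can be added to a known normal population without being noticed. We know of no earlier result that determines which extreme ranks can be predicted under fixed noise.

We answer this question exactly for effects with Gaussian-type tails. The data support the factor $\sqrt\gamma$ up to rank about $m^{1-\kappa}$ and no further. For the ranks above, a whole interval of factors is compatible with the data, and we compute it. The threshold is reached strictly earlier than outlier detection suggests, because a change in the tail can be concealed by rearranging the bulk of $G$.

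The proofs rest on one observation. The data determine about $\log m/\operatorname{arccosh}(1/\gamma)$ moments of a certain Gaussian reweighting of $G$, and the threshold is the largest node of the corresponding quadrature rule. Several tools are borrowed. Diagonalization by Mehler's formula was used by Polyanskiy and Wu (2021) for regret bounds. Gauss quadrature was used to approximate normal mixing laws by Wu and Verdú (2010) and Polyanskiy and Wu (2020); see also Ma, Wu and Yang (2024). Our intervals invert a confidence set for the marginal law, as in Ignatiadis and Wager (2022).

## 2 Prediction of extreme ordered effects

### 2.1 The equal variance model

Let $\sigma_i=\sigma>0$ for all $i$, and put $L=\log m$. Write $F_G=G*N(0,\sigma^2)$, with density $f_G$. Performance is evaluated at a fixed distribution $G_0$, and we abbreviate $F_{G_0},f_{G_0}$ to $F_0,f_0$. We use two conditions.

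- (A1): $G_0$ has a positive continuous density $g$, and $x^{-2}\log g(x)\to-1/(2\tau^2)$ as $|x|\to\infty$, for some $0<\tau<\infty$.
- (A2): The rank $k=k_m$ satisfies $\log(m/k)/L\to r\in(0,1]$.

Every finite normal mixture satisfies (A1), with $\tau^2$ the largest component variance. Define
$$\sigma_y^2=\tau^2+\sigma^2,\quad \gamma=\frac{\tau^2}{\sigma_y^2},\quad \omega=\operatorname{arccosh}\frac1\gamma,\quad \kappa=\frac{\tanh\omega}{\omega},\quad T=\sigma_y\sqrt{2L}.$$
Since $2\tanh(\omega/2)<\omega<\sinh\omega$, we have $\gamma<\kappa<(1+\gamma)/2$. Under $G_0$, $y_{[k]}/T\to\sqrt r$ and $\theta_{[k]}/T\to\sqrt{\gamma r}$ in probability.

Let $0<\alpha<1/2$. A possibly randomized interval $[A,B]$ is *honest* if $P_G(A\le\theta_{[k]}\le B)\ge1-\alpha$ for every $G$. A sequence $G_m$ is *indistinguishable* from $G_0$ if $mH^2(f_{G_m},f_0)\to0$, where $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. The total variation distance between the two laws of the whole sample then tends to zero.

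We call $a\le b$ the *limits of prediction* for $\theta_{[k]}$ if the following hold for every $\varepsilon>0$.

- (L1): For every $\alpha$, some honest interval satisfies $P_{G_0}\{A\ge(a-\varepsilon)T,\ B\le(b+\varepsilon)T\}\to1$.
- (L2): There are indistinguishable sequences $G_m^-$ and $G_m^+$ such that $P_{G_m^-}\{\theta_{[k]}\le(a+\varepsilon)T\}\to1$ and $P_{G_m^+}\{\theta_{[k]}\ge(b-\varepsilon)T\}\to1$.

By (L2), every honest interval has $A\le(a+\varepsilon)T$ and $B\ge(b-\varepsilon)T$ with $P_{G_0}$-probability at least $1-2\alpha-o(1)$. Thus $[aT,bT]$ is, to first order, the shortest honest interval.

Put $z_1=\sqrt{\gamma\kappa}$, $z_2=\sqrt{\kappa(1+\gamma)/2}$ and $z_3=(1+\gamma)/2$, so that $z_1<z_2<z_3<1$. Define
$$U(z)=\begin{cases}
z^2/\gamma, & 0\le z\le z_1,\\[2pt]
\dfrac{z^2}{\gamma}-\dfrac{2}{\gamma\sqrt{1-\gamma^2}}\displaystyle\int_{z_1}^z\sqrt{t^2-z_1^2}\,dt, & z_1\le z\le z_2,\\[8pt]
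1/2+z^2/(1+\gamma), & z_2\le z\le z_3,\\[2pt]
1-(1-z)^2/(1-\gamma), & z_3\le z\le1.
\end{cases}$$
Since $z_2=z_1\cosh(\omega/2)$, both expressions for $U(z_2)$ equal $(1+\kappa)/2$. Differentiation shows that $U$ is an increasing bijection of $[0,1]$ and that $U(z)<z^2/\gamma$ for $z>z_1$.

**Theorem 1.** *Under (A1)–(A2), the limits of prediction for $\theta_{[k]}$ are*
$$a(r)=\sqrt{\gamma\min(r,\kappa)},\qquad b(r)=U^{-1}(r).$$
*They coincide if and only if $r\le\kappa$. Property (L1) holds for the interval (4) below, which depends on neither $G_0$ nor $\varepsilon$.*

**Remark 1.** For the largest effect, the shortest honest interval is asymptotically $[\sqrt{\gamma\kappa}\,y_{[1]},\ y_{[1]}]$. The data cannot rule out that no shrinkage is needed. They do rule out the BLUP, because $\gamma<\sqrt{\gamma\kappa}$.

**Remark 2.** The last two pieces of $U$ are the boundary of Cai, Jeng and Jin (2011). That boundary meets $z^2/\gamma$ at height $(1+\gamma)/2$, so adding outliers alone gives the wrong threshold. It also gives no information on $a(r)$.

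For normal effects we can treat absolute error and locate the transition more finely.

**Theorem 2.** *Let $G_0=N(\mu,\tau^2)$ and assume (A2). Suppose that*
$$\limsup_{m\to\infty}\frac{\log(m/k)-\kappa\log m}{\sqrt{\log m}}\le0. \tag{2}$$
*Then the length of (4) tends to zero in $P_{G_0}$-probability, and $\mu+\sqrt\gamma(y_{[k]}-\mu)-\theta_{[k]}\to0$ in probability along every indistinguishable sequence. If (2) fails, no honest interval has the first property and no predictor has the second.*

### 2.2 Unequal design variances

When $r<1$, the limits are set by the most precisely measured areas.

**Theorem 3.** *Suppose $\sigma_i\ge\sigma>0$ for all $i$ and, for each $\sigma'>\sigma$, $\liminf m^{-1}\#\{i:\sigma_i\le\sigma'\}>0$. Under (A1)–(A2) with $r<1$, the limits of prediction are $a(r)$ and $b(r)$, with $\gamma$, $T$ and indistinguishability defined through $\sigma$.*

### 2.3 Small area estimation with covariates

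In the model of Fay and Herriot (1979), $\theta_i=\boldsymbol x_i'\beta+u_i$ with $\beta\in\mathbb R^p$ unknown and $p$ fixed. We take $\sigma_i=\sigma$ and let the $u_i$ be iid from $G$, which absorbs the intercept. Honesty is now required for all $(\beta,G)$, and (A1) refers to the law of $u_i$. The design matrix $X$ is nonrandom, with centered columns and full rank. We assume the following at the true $\beta$.

- (A3): $\max_i\boldsymbol x_i'(X'X)^{-1}\boldsymbol x_i\le L^2/m$ for large $m$.
- (A4): For some $\sigma_x>0$ and $v=\sigma_x^2/\sigma_y^2$, the number of $i$ with $\boldsymbol x_i'\beta\ge tT$ is $m^{1-t^2/v+o(1)}$ if $0<t<\sqrt v$, and is eventually zero if $t>\sqrt v$.

Both conditions hold almost surely for centered iid normal covariates, with $\sigma_x^2=\operatorname{var}(\boldsymbol x_i'\beta)>0$.

**Theorem 4.** *Under (A1)–(A4), the limits of prediction for the ordered area mean $\theta_{[k]}$ are*
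$$a_v(r)=\max_{0\le r'\le r}\{a(r')+\sqrt{v(r-r')}\},\qquad b_v(r)=\max_{0\le r'\le r}\{b(r')+\sqrt{v(r-r')}\},$$
*and (L1) holds for the interval (5) below. The limits coincide if and only if*
$$r\le\kappa_v=\frac{\gamma+v}{\gamma^2}\min_{z_1\le z\le1}\left(z-\sqrt{\frac{v\{z^2-\gamma U(z)\}}{\gamma+v}}\right)^2 .$$
*For the largest area mean they coincide if and only if $\sigma_x^2\ge\sigma^2$.*

## 3 Empirical intervals and predictors

### 3.1 Honest intervals

Let $\hat F$ be the empirical law of the $y_i$. Put
$$d(F,F')=\sup_I\big|\sqrt{F(I)}-\sqrt{F'(I)}\big|,\qquad \delta_m=\frac{1+\sqrt{\log(32m^2/\alpha)}}{\sqrt m}, \tag{3}$$
where $I$ ranges over left and right half-lines. Let $\mathcal C=\{G:d(\hat F,F_G)\le\delta_m\}$, $p_k=1-(k-\frac12)/m$ and $\zeta=\sigma\Phi^{-1}(1-\alpha/4)$. Our interval has endpoints
$$\hat A=\inf_{G\in\mathcal C}G^{-1}(p_k),\qquad \hat B=\min\Big\{\sup_{G\in\mathcal C}G^{-1}(p_k),\ y_{[1]}+\zeta\Big\}. \tag{4}$$

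With covariates, let $\hat F_\beta$ be the empirical law of the entries of $\boldsymbol y-X\beta$. Let $R^2(\beta)$ be the coefficient of determination when this vector is regressed on $X$ and a constant. Put
$$\mathcal C'=\Big\{(\beta,G):d(\hat F_\beta,F_G)\le\delta_m,\ R^2(\beta)\le\frac{8pL}{\alpha(m-1)}\Big\}.$$
Let $Q(\cdot\,;\beta,G,M)$ be the quantile function of the $k$th largest of the variables $\boldsymbol x_i'\beta+\min(u_i,M)$. With $\alpha_M=\alpha/\{16(1+M^2)\}$ and $M(\beta)=\lceil\max_i(y_i-\boldsymbol x_i'\beta)+\zeta\rceil$, set
$$\hat A=\inf_{\mathcal C'}Q(\alpha/4;\beta,G,\infty),\qquad \hat B=\sup_{\mathcal C'}Q(1-\alpha_{M(\beta)};\beta,G,M(\beta)). \tag{5}$$

**Proposition 1.** *For $m\ge3$, the intervals (4) and (5) are honest. The coverage of (4) holds simultaneously in $k$ and conditionally on $\theta_1,\ldots,\theta_m$.*

*Proof.* For a sum $N$ of independent indicators, Chernoff's bound gives $P(|\sqrt N-\sqrt{EN}|>t)\le2e^{-t^2}$. Suppose the $y_i$ are independent with continuous average law $F$. Apply the bound to the $2(m-1)$ half-lines with $mF(I)\in\{1,\ldots,m-1\}$. Passing to all half-lines by monotonicity changes $\sqrt{mF(I)}$ by at most one. Hence
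$$P\{d(\hat F,F)>\delta_m\}\le\alpha/(8m). \tag{6}$$
Conditionally on the effects, their empirical law therefore lies in $\mathcal C$ with probability at least $1-\alpha/(8m)$, and its $p_k$-quantile is $\theta_{[k]}$. Considering the error of the area with the largest effect gives $P(\theta_{[1]}>y_{[1]}+\zeta)\le\alpha/4$. This proves the claim for (4).

At the true $\beta$ the entries of $\boldsymbol y-X\beta$ are exchangeable, so $ER^2(\beta)=p/(m-1)$. By Markov's inequality and (6), $\mathcal C'$ misses the truth with probability at most $\alpha/4$. Three other events can cause noncoverage: $\theta_{[k]}$ falls below its $\alpha/4$-quantile, $\max_iu_i>M(\beta)$, or the upper quantile is exceeded for some integer $M$. Each has probability at most $\alpha/4$, the last because $\sum_M\alpha_M\le\alpha/4$. □

### 3.2 The optimal shrinkage factor for each rank

Return to the model of Section 2.1, and define
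$$\lambda^*(r,\gamma)=\frac{a(r)+b(r)}{2\sqrt r},\qquad \hat\theta_{[k]}=\bar y+\lambda^*\Big(\frac{\log(m/k)}{L},\hat\gamma\Big)(y_{[k]}-\bar y).$$
Here $\hat\gamma$ is $1-2\sigma^2L/(y_{[1]}-\bar y)^2$, truncated to $[1/m,1-1/m]$. This linear predictor is locally minimax among all predictors, in the following sense.

**Theorem 5.** *Assume (A1)–(A2), and let $\Delta=\{b(r)-a(r)\}/2$ and $\varepsilon>0$. Along every indistinguishable sequence,*
$$P\{|\hat\theta_{[k]}-\theta_{[k]}|>(\Delta+\varepsilon)T\}\to0 .$$
*For any predictor there is an indistinguishable sequence along which its error is at least $(\Delta-\varepsilon)T$ with probability at least $1/2-o(1)$.*

The factor $\lambda^*$ equals $\sqrt\gamma$ for $r\le\kappa$, and equals $(1+\sqrt{\gamma\kappa})/2$ for the maximum. Table 1 gives some values.

Table 1: The threshold and the shrinkage factors for the largest effect

| $\gamma$ | $\kappa$ | Smallest compatible factor $\sqrt{\gamma\kappa}$ | Normal-theory factor $\sqrt\gamma$ | Minimax factor |
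|---|---|---|---|---|
| .10 | .33 | .18 | .32 | .59 |
| .25 | .47 | .34 | .50 | .67 |
| .50 | .66 | .57 | .71 | .79 |
| .90 | .93 | .92 | .95 | .96 |

## 4 Conclusion

For effects with Gaussian-type tails, square-root shrinkage can be verified from the data for ranks $m^{1-r}$ with $0<r\le\kappa$. For more extreme ranks it rests on an assumption that no test can check, and Theorem 1 measures how much the assumption contributes. Covariates move the threshold, and remove it once their contribution to the variance reaches the sampling variance.

The results are asymptotic on a logarithmic scale, so the limits may be approached slowly, although coverage holds in finite samples. We have not treated nonnormal errors or tails outside (A1).

## Appendix

Rescale so that $\sigma_y=1$. Then $\tau^2=\gamma$, $\sigma^2=1-\gamma$ and $T=\sqrt{2L}$. Positive constants $c,C$ may depend on fixed parameters, but not on $m$ or $G$. Put
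$$\rho_m=L^3/\sqrt m,\qquad \mathcal N_m=\{G:d(F_G,F_0)\le\rho_m\}.$$
Since $d\le H$, an indistinguishable sequence eventually lies in $\mathcal N_m$.

We often use a *counting bound*, which follows from the Markov and Chebyshev inequalities. A sum of independent indicators with mean $N$ is at least $k$ with probability at most $N/k$. If $N\ge2k$, it is less than $k$ with probability at most $4/N$.

The main step is the following result, proved after three lemmas.

**Proposition 2.** *Assume (A1), and fix $0<z<1$ and $\eta>0$.*

*(a) Uniformly over $G\in\mathcal N_m$, $G[zT,\infty)\le m^{-U(z)+o(1)}$.*

*(b) If $z<z_1$, then uniformly over $G\in\mathcal N_m$, $G[zT,\infty)\ge m^{-z^2/\gamma-o(1)}$.*

*(c) Some indistinguishable sequence has $G_m[zT,\infty)\ge m^{-U(z)-\eta}$ for large $m$.*

*(d) If $z>z_1$, some indistinguishable sequence is supported on $[-zT,zT]$.*

### Proof of Theorem 1

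By (6), $\mathcal C\subset\mathcal N_m$ with $P_{G_0}$-probability tending to one. Recall that $1-p_k=m^{-r+o(1)}$. If $0<z<a(r)$, part (b) gives $G[zT,\infty)>1-p_k$ throughout $\mathcal N_m$, so $\hat A\ge zT$. If $b(r)<z<1$, part (a) likewise gives $\hat B\le zT$. When $r=1$ we use $\hat B\le y_{[1]}+\zeta=(1+o_p(1))T$. This proves (L1).

For (L2), take $G_m^+$ from (c), with $z$ just below $b(r)$ and $U(z)+\eta<r$, and apply the counting bound. Take $G_m^-=G_0$ if $r\le\kappa$, and take $G_m^-$ from (d) otherwise. □

### Three lemmas

Let $\phi_t$ be the $N(0,t)$ density and $\phi=\phi_1$. By (A1), for every $\eta>0$, both $g/\phi_\gamma$ and $f_0/\phi$ lie between $C_\eta^{-1}e^{-\eta x^2}$ and $C_\eta e^{\eta x^2}$. We write $E_m$ for factors that are at most $m^{o(1)}$ in general and at most $L^C$ when $G_0=N(0,\gamma)$.

Let $h_j$ be the orthonormal Hermite functions, which satisfy $h_j''(x)=(x^2-2j-1)h_j(x)$ and $|h_j|\le1$. Both $h_j'$ and $xh_j$ are combinations of $h_{j\pm1}$ with coefficients $O(\sqrt{j+1})$. We use these published facts.

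- (H1): The zeros of $h_n$ lie in $(-\sqrt{2n},\sqrt{2n})$. The largest is $\sqrt{2n}-O(n^{-1/6})$, and consecutive zeros are $O(n^{-1/6})$ apart (Szegő, 1975, Chapter VI).
- (H2): $h_{n-1}(\sqrt{2n})\ge cn^{-1/12}$ (Szegő, 1975, Theorem 8.22.9). Also $\sum_{i<n}h_i(x)^2\ge c$ for $|x|\le\sqrt{2n}$ (Levin and Lubinsky, 1992, Theorem 1.1).
- (H3): Mehler's formula states that, for $t>0$,
$$\sum_je^{-jt}h_j(x)h_j(y)=\frac{\exp\{-\frac12(x^2+y^2)\coth t+xy/\sinh t\}}{\sqrt{\pi(1-e^{-2t})}}.$$

In particular,
$$\sum_je^{-2j\vartheta}h_j(x)^2=\{\pi(1-e^{-4\vartheta})\}^{-1/2}e^{-x^2\tanh\vartheta}. \tag{7}$$

Put $\ell^2=\gamma\tanh\omega$ and $\ell_1^2=2\tanh(\omega/2)$. Define three orthonormal bases of $L^2(\mathbb R)$ by
$$\psi_j(x)=\frac{h_j(x/\ell)}{\sqrt\ell},\qquad \chi_j(x)=\frac{h_j(x/\ell_1)}{\sqrt{\ell_1}},\qquad s_j(x)=\frac{h_j(x/(\sqrt2\ell))}{(\sqrt2\ell)^{1/2}},$$
and let $t_j=\chi_j/\sqrt\phi$. For a finite signed measure $\nu$, write $d\tilde\nu=d\nu/\phi_\gamma$ and $\nu_j=\int t_j\,dF_\nu$.

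**Lemma 1.** *We have $|t_j(y)|\le Ce^{j\omega/2}e^{-cy^2/(j+1)}$. For a constant $c_0>0$,*
$$\nu_j=c_0e^{-j\omega/2}\int\psi_j\,d\tilde\nu .$$

*Proof.* The bound follows from (7) with $\vartheta=\omega/2+1/(j+1)$. From $\cosh\omega=1/\gamma$ we obtain
$$\frac{\coth(\omega/2)}{\ell^2}=\frac1{\gamma(1-\gamma)},\qquad\frac{\coth(\omega/2)}{\ell_1^2}=\frac{1+\gamma}{2(1-\gamma)},\qquad \ell\ell_1\sinh\frac\omega2=1-\gamma .$$
Comparing exponents in (H3) with $t=\omega/2$ gives
$$\frac{\phi_\gamma(x)\phi_{1-\gamma}(y-x)}{\sqrt{\phi(y)}}=c_0\sum_je^{-j\omega/2}\psi_j(x)\chi_j(y).$$
Integrate against $\chi_j(y)\,dy$ and then against $\tilde\nu(dx)$. □

From now on $n$ is an integer with $L/(4\omega)\le n\le L/\omega$. Define
$$\|\nu\|_-^2=\sum_{j\le2n-2}\nu_j^2,\qquad\|\nu\|_+^2=\sum_{j\ge2n-1}\nu_j^2,\qquad\|\nu\|^2=\|\nu\|_-^2+\|\nu\|_+^2 .$$
If $\nu$ is a linear combination of $G_0$, $N(0,\gamma)$ and a compactly supported measure, then $f_\nu/\sqrt\phi\in L^2$. Parseval's identity then gives
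$$\|\nu\|^2=\int f_\nu^2/\phi. \tag{8}$$

Let $\mathcal S_n$ be the span of $s_0,\ldots,s_{n-1}$, and let $\mathcal R_n$ be the span of $\psi_0,\ldots,\psi_{2n-2}$. Thus $\mathcal R_n$ consists of the polynomials of degree at most $2n-2$ multiplied by $e^{-x^2/(2\ell^2)}$. It contains all products of two members of $\mathcal S_n$, and so it contains
$$\Lambda=\sum_{i<n}s_i^2.$$
We have $\Lambda\le Cn$, $\int\Lambda\,dx=n$, and $S^2\le\Lambda\|S\|_2^2$ for $S\in\mathcal S_n$.

Put $\xi=2\ell\sqrt n$ and $\bar\xi=\xi\cosh(\omega/2)$, and note that $\bar\xi\le2\sqrt L$. If $n\sim L/(2\omega)$, then $\xi/T\to z_1$ and $\bar\xi/T\to z_2$. Define $\vartheta=\vartheta(x)\ge0$ by $\cosh\vartheta=\max(1,|x|/\xi)$, and set
$$J(x)=\frac{x^2}{2\ell^2}\tanh\vartheta-2n\vartheta=\frac1{\ell^2}\int_0^{|x|}\sqrt{(t^2-\xi^2)_+}\,dt .$$
Write $\mathrm D_x$ for the unit mass at $x$.

**Lemma 2.** *(a) For all $x$, $\Lambda(x)\le C\sqrt n\,e^{-J(x)}$.*

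*(b) For $|x|\le2\sqrt L$, $\Lambda(x)\ge cn^{-1/6}\exp\{-J(x)-C_1n^{1/4}(|x|-\xi)_+\}$.*

*(c) The quantity $Cn^{1/4}e^{-n\omega-J(x)}/\phi_\gamma(x)$ bounds $\|\mathrm D_x\|_+$ when $|x|\le\bar\xi$, and bounds $\|\mathrm D_x\|_-$ when $|x|\ge\bar\xi$.*

*Proof.* Let $\vartheta'=\max(\vartheta,1/n)$. For (a), bound $\Lambda$ by $e^{2n\vartheta'}\sum_ie^{-2i\vartheta'}s_i^2$ and use (7).

For (c), observe that
$$e^{-j\omega}\le e^{-(2n-1)(\omega-2\vartheta')}e^{-2j\vartheta'}$$
holds for $j\ge2n-1$ if $\vartheta'\le\omega/2$, and for $j\le2n-1$ if $\vartheta'\ge\omega/2$. These are the two cases in the statement. By (7), the relevant part of $\sum_je^{-j\omega}\psi_j(x)^2$ is at most $C\sqrt n\,e^{-2n\omega-2J(x)}$. Now use Lemma 1.

For $|x|\le\xi$, (b) follows from (H2). On $[\sqrt{2n},\infty)$ the function $q=-h_{n-1}'/h_{n-1}$ is finite and satisfies $q'=q^2-V$, where $V(t)=t^2-2n+1$. Suppose $q(t)>1+\sqrt{V(t+1)}$. Then $Z=q-\sqrt{V(t+1)}$ starts above one and satisfies $Z'\ge Z^2$ on $[t,t+1]$, so it blows up there, which is impossible. Therefore
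$$q(t)\le\sqrt{t^2-2n}+1+\sqrt{2t+2}.$$
Integrate from $\sqrt{2n}$ to $|x|/(\sqrt2\ell)=O(\sqrt n)$, and use (H2) and $\Lambda\ge s_{n-1}^2$. □

We record two consequences. For fixed $\eta>0$ we have $J(x)\ge c_\eta x^2$ when $|x|\ge(1+\eta)\xi$. Part (a) therefore gives
$$\int_{|x|>(1+\eta)\xi}(L+x^2)\Lambda\,(dx+d\tilde G_0)\le m^{-c},\qquad\int\Lambda\,d\tilde G_0\le E_m. \tag{9}$$
For a positive measure $\nu$, parts (b), (c) and Minkowski's inequality give
$$m^{o(1)}e^{-n\omega}\int\Lambda\,d\tilde\nu\ \ge\ \begin{cases}\|\nu\|_+&\text{if $\nu$ is carried by }|x|\le\bar\xi,\\ \|\nu\|_-&\text{if $\nu$ is carried by }\bar\xi\le|x|\le2\sqrt L.\end{cases} \tag{10}$$
If $\nu$ is carried by $[-\xi,\xi]$, the factor $m^{o(1)}$ can be replaced by $L^C$.

**Lemma 3.** *We have $\|G_0\|_+\le E_me^{-n\omega}$. If $n\le L/(2\omega)$, then uniformly over $G\in\mathcal N_m$ and $R\in\mathcal R_n$,*
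$$\|G-G_0\|_-\le\frac{E_m}{\sqrt m},\qquad\Big|\int R\,d(\tilde G-\tilde G_0)\Big|\le\frac{E_me^{n\omega}}{\sqrt m}\|R\|_2,\qquad\int\Lambda\,d\tilde G\le E_m. \tag{11}$$

*Proof.* Taking $\vartheta=4\eta$ in (7) gives $\int|h_j|e^{\eta x^2}dx\le C_\eta e^{4\eta j}$ for small $\eta$. Taking $\vartheta=1/(j+1)$ gives $\int|h_j|\,dx\le C(j+1)$. With Lemma 1 these prove the first claim.

For $G\in\mathcal N_m$,
$$|F_G(y)-F_0(y)|\le2\rho_m\sqrt{\min\{F_0(y),1-F_0(y)\}}+\rho_m^2 .$$
The square root is at most $C_\eta e^{\eta y^2}\sqrt{\phi(y)}$, and $\eta=0$ is allowed in the normal case. Also $|t_j'|\le C\sqrt{j+1}\,(|t_{j-1}|+|t_{j+1}|)$, with $t_{-1}=0$. For $j\le2n-2$, integration by parts and Lemma 1 now give
$$|(G-G_0)_j|\le\int|t_j'|\,|F_G-F_0|\,dy\le E_m\rho_m+L^Ce^{n\omega}\rho_m^2 .$$
As $e^{n\omega}\le\sqrt m$, this proves the first bound in (11). The second follows on expanding $R$ in the $\psi_j$. The third follows from the second with $R=\Lambda$, together with (9). □

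### Proof of Proposition 2

By monotonicity in $z$ and continuity of $U$, we may assume $z\notin\{z_1,z_2\}$.

*Part (a).* Take $n=\lfloor L/(2\omega)\rfloor$ and let
$$W(x)=\frac{x^2}{2\gamma}-J(x)-C_1n^{1/4}(x-\xi)_+ .$$
On $[0,\bar\xi]$ we have $J'(x)=x\ell^{-2}\tanh\vartheta\le x/\{\gamma(1+\gamma)\}$, so $W'(x)\ge x/2$ for large $m$. Lemma 2(b) and (11) give
$$G[x,\bar\xi]\le E_m\sup_{[x,\bar\xi]}\frac{\phi_\gamma}{\Lambda}\le E_me^{-W(x)},\qquad0\le x\le\bar\xi. \tag{12}$$
For $z<z_2$ we have $W(zT)/L\to U(z)$. It remains to bound the mass beyond $\bar\xi$.

Write $G=G^{\rm in}+G^{\rm out}$, where $G^{\rm in}$ is the restriction to $[-\bar\xi,\bar\xi]$. We show that $G^{\rm in}$ alone already reproduces $F_0$. Since $G[x,\infty)\le2F_G[x,\infty)$, and likewise on the left, $G$ gives mass at most $m^{-1+o(1)}$ to $\{|x|>2\sqrt L\}$. By Lemma 1, $\|\mathrm D_x\|_-\le C\sqrt{nm}$ for all $x$. Combining these facts with (10) and (11),
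$$\|G^{\rm out}\|_-+\|G^{\rm in}\|_+\le m^{-1/2+o(1)}.$$
Hence, by Lemma 3,
$$\|G^{\rm in}-G_0\|\le\|G-G_0\|_-+\|G^{\rm out}\|_-+\|G^{\rm in}\|_++\|G_0\|_+\le m^{-1/2+o(1)} .$$

Let $0\le y\le T$. By (8) and the Cauchy–Schwarz inequality, $F_{G^{\rm in}}[y,\infty)$ differs from $F_0[y,\infty)$ by at most $m^{-1/2+o(1)}e^{-y^2/4}$. So does $F_G[y,\infty)$, by the definition of $\mathcal N_m$. Subtracting, we obtain for $\bar\xi\le x\le y$
$$G^{\rm out}[x,\infty)\,P(e_1\ge y-x)\le F_{G^{\rm out}}[y,\infty)\le m^{-1/2+o(1)}e^{-y^2/4}.$$
For $x=zT$ with $z_2\le z<1$, direct calculation gives
$$\max_{y\le T}\Big\{\frac{y^2}4-\frac{(y-x)^2}{2(1-\gamma)}\Big\}=\Big\{U(z)-\frac12\Big\}L, \tag{13}$$
with maximizer $y=\min\{2x/(1+\gamma),T\}\ge x$. This proves (a) for $z>z_2$. The same choice of $y$ at $x=\bar\xi$ gives $G(\bar\xi,\infty)\le m^{-U(z_2)+o(1)}$. With (12), this proves (a) for $z<z_2$.

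*Part (b).* Choose $0<\epsilon<1/4$ with $z+2\epsilon<z_1\sqrt{1-\epsilon}$. Let $n=\lfloor(1-\epsilon)L/(2\omega)\rfloor$ and $x_0=(z+\epsilon)T$. The generating function of the Hermite polynomials gives
$$s_0(x-x_0)=\sum_i\sqrt{\pi_i}\,s_i(x),$$
where the $\pi_i$ are Poisson probabilities with mean $nx_0^2/\xi^2\le(1-c)n$. The partial sum $S$ over $i\le n-2$ therefore satisfies $\|S\|_2\le1$ and $\sup_x|S(x)-s_0(x-x_0)|\le m^{-c}$. Put
$$R(x)=\{\epsilon^2T^2-(x-x_0)^2\}S(x)^2\in\mathcal R_n .$$

By the approximation just given and (9), the negative part of $R$ has $\tilde G_0$-integral at most $m^{-c}$. The interval $|x-x_0|\le1$ contributes at least $m^{-o(1)}$. Moreover $\|R\|_2\le L^C$ by Lemma 2(a), and $e^{n\omega}/\sqrt m\le m^{-\epsilon/2}$. Thus (11) gives $\int R\,d\tilde G\ge m^{-o(1)}$.

Now $R\le CL$ on $[zT,(z+2\epsilon)T]$ and $R\le0$ elsewhere. This interval therefore has $\tilde G$-mass at least $m^{-o(1)}$, and $G$-mass at least $m^{-(z+2\epsilon)^2/\gamma-o(1)}$. Let $\epsilon\downarrow0$.

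*A criterion for (c) and (d).* It suffices to construct a positive measure $G'$ with $H(f_{G'},f_0)=o(m^{-1/2})$. Its total mass then tends to one, and normalizing it at most doubles $H$. Splitting the Hellinger integral at $|y|=2\sqrt L$ and using (8), we have
$$H^2(f_{G'},f_0)\le m^{o(1)}\|G'-G_0\|^2+m^{-1}\|G'-G_0\| .$$
So the bound $\|G'-G_0\|\le m^{-1/2-c}$ is enough.

*Part (c).* Put $x=zT$. If $z<z_1$, take $G_m=G_0$.

If $z>z_2$, take $G'=G_0+\pi\mathrm D_x$ with $\pi=m^{-U(z)-\eta/2}$. Then
$$H^2(f_{G'},f_0)\le\pi^2\int_{-T}^T\frac{\phi_{1-\gamma}(y-x)^2}{f_0(y)}\,dy+\pi P(|x+e_1|>T).$$
By (13) the first term is at most $m^{-1-\eta+o(1)}$. The second is $O(m^{-1-\eta/2})$, because $U(z)+(1-z)^2/(1-\gamma)\ge1$ on $[z_2,1]$.

If $z_1<z<z_2$, let $n=\lfloor L/(2\omega)\rfloor$, so that $\xi<x<\bar\xi$ for large $m$. Use the Gauss–Radau rule for the weight $e^{-t^2/(2\ell^2)}$ with prescribed node $x$ (Freud, 1971, Chapter I). Its nodes $x_1,\ldots,x_n$ are the zeros of $s_n-\{s_n(x)/s_{n-1}(x)\}s_{n-1}$, and
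$$\sum_iR(x_i)/\Lambda(x_i)=\int R(t)\,dt\qquad(R\in\mathcal R_n).$$
The nodes other than $x$ lie between zeros of $s_n$, hence in $[-\xi,\xi]$.

Let $K=\sum_i\{\phi_\gamma(x_i)/\Lambda(x_i)\}\mathrm D_{x_i}$ and $\Gamma=N(0,\gamma)$. Then $\|K-\Gamma\|_-=0$ and $\int\Lambda\,d\tilde K=n$. By (10), and by Lemma 3 applied to $\Gamma$, we get $\|K-\Gamma\|\le m^{-1/2+o(1)}$.

Let $\Gamma'$ be the restriction of $\Gamma$ to $[-2\sqrt L,2\sqrt L]$. By (8), $\|\mathrm D_t\|=Ce^{t^2/\{2(1+\gamma)\}}$, and so $\|\Gamma-\Gamma'\|\le C/m$. Set
$$G'=G_0+m^{-\eta/2}(K-\Gamma').$$
By (A1), $G'\ge m^{-\eta/2}K$ for large $m$, and $G'$ meets the criterion. By Lemma 2(a), its mass at $x$ is at least $m^{-U(z)-\eta/2-o(1)}$.

*Part (d).* For small $\epsilon>0$ take $n=\lceil(1+\epsilon)L/(2\omega)\rceil$. Gauss quadrature for the weight $e^{-x^2/(2\ell^2)}g/\phi_\gamma$ yields a positive measure $G'$ with $n$ atoms such that $\int R\,d\tilde G'=\int R\,d\tilde G_0$ for all $R\in\mathcal R_n$. Each node has the form
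$$\int xS^2\,d\tilde G_0\Big/\int S^2\,d\tilde G_0,\qquad S\in\mathcal S_n,\ \|S\|_2=1,$$
where $S$ is a weighted Lagrange polynomial.

By (9) and (A1), the denominator is at least $m^{-o(1)}$, while the region $|x|>(1+\epsilon)\xi$ contributes at most $m^{-c}$ to the numerator. All nodes therefore have modulus at most $(1+\epsilon)\xi+o(1)$. For small $\epsilon$ this is less than $\min(zT,\bar\xi)$. Finally $\|G'-G_0\|_-=0$ and $\int\Lambda\,d\tilde G'\le E_m$, so (10) and Lemma 3 give
$$\|G'-G_0\|\le m^{o(1)}e^{-n\omega}\le m^{-1/2-c}.\qquad□$$

### Proof of Theorem 2

Take $\mu=0$. Put $q=\sqrt{2\gamma\log(m/k)}$ and $q_*=\sqrt{2\gamma\kappa L}$. Then $q$ is of order $\sqrt L$, and (2) says that $\limsup(q-q_*)\le0$. Under $G_0$ the counting bound shows that $\theta_{[k]}-q$ and $\sqrt\gamma\,y_{[k]}-q$ tend to zero in probability.

Assume (2). Fix $\varepsilon>0$, let $G\in\mathcal N_m$, and take $n=\lfloor\{L-(\log L)^2\}/(2\omega)\rfloor$, so that $\xi=q_*+o(1)$. The bound (12) holds for this $n$, with $E_m=L^C$. Since $\min(q,\xi)=q-o(1)$ and $W'(x)\ge x/2$,
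$$W(q+\varepsilon)\ge\log(m/k)+c\varepsilon\sqrt L-o(\sqrt L).$$
By Proposition 2(a), the mass beyond $\bar\xi$ is at most $m^{-(1+\kappa)/2+o(1)}=o(k/m)$. Therefore $G[q+\varepsilon,\infty)=o(k/m)$.

For the opposite bound, note that $\|S^2\|_2\le C\sqrt n\|S\|_2^2$ on $\mathcal S_n$. Thus (11) gives $\int S^2d\tilde G=(1+o(1))\|S\|_2^2$, uniformly in $S\in\mathcal S_n$. By (H1), $s_n$ has consecutive zeros $x_0-\delta$ and $x_0+\delta$ with $x_0=q-3\varepsilon/2+o(1)$ and $\delta=o(1)$.

The functions $S_\pm=s_n/(x-x_0\mp\delta)$ lie in $\mathcal S_n$, and are orthogonal by Gauss quadrature. For $S=S_+-S_-$ we have $(x-x_0)S=\delta(S_++S_-)$, which lies in $\mathcal S_n$ and has norm $\delta\|S\|_2$. Chebyshev's inequality gives
$$\int_{|x-x_0|\le2\delta}S^2\,d\tilde G\ge(3/4-o(1))\|S\|_2^2 .$$
Since $S^2\le Cn\|S\|_2^2$, we obtain $G[q-2\varepsilon,\infty)\ge c\phi_\gamma(q-\varepsilon)/n$. This exceeds $k/m$ for large $m$.

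Hence (4) lies in $[q-2\varepsilon,q+\varepsilon]$ with probability tending to one, under $G_0$ and so along every indistinguishable sequence. Because (4) is honest and $\alpha$ is arbitrary, $\theta_{[k]}-q\to0$ along each such sequence. Both assertions follow.

If (2) fails, take $n=\lceil\{L+(\log L)^2\}/(2\omega)\rceil$ in the construction of part (d). The nodes are now the zeros of $s_n$, so they lie in $[-\xi,\xi]$, and again $\xi=q_*+o(1)$. Since $f_0=\phi$,
$$H(f_{G'},f_0)\le\|G'-G_0\|\le L^Ce^{-n\omega}=o(m^{-1/2}).$$
Under the normalized $G'$ we have $\theta_{[k]}\le q_*+o(1)$, while under $G_0$ we have $\theta_{[k]}=q+o_p(1)$. Along a subsequence $q-q_*$ exceeds a positive constant, yet the total variation distance between the laws of the data tends to zero. This rules out both a consistent predictor and an honest interval of vanishing length. □

### Proof of Theorem 3

The data can be generated from the equal variance model by adding independent noise. The sequences in Theorem 1 therefore still cannot be distinguished from $G_0$, and they give (L2).

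For (L1), fix $\sigma'>\sigma$. Keep the areas with $\sigma_i\le\sigma'$, and add noise to raise their variances to $\sigma'^2$. Form $\mathcal C$ from these observations, whose number is of order $m$. Take the infimum over $G\in\mathcal C$ of the $\alpha/4$-quantile of $\theta_{[k]}$ under $G$, and the supremum of its $(1-\alpha/4)$-quantile. This interval is honest by (6).

Proposition 2(a), (b) and the counting bound give (L1) with $a(r)$, $b(r)$ and $T$ computed from $\sigma'$. Here we use $r<1$, which ensures $b(r)<1$. These quantities are continuous in $\sigma'$, so it suffices to take $\sigma'$ close to $\sigma$. □

### Proof of Theorem 4

*Reduction to $\mathcal N_m$.* Let $\Pi$ be the projection onto the columns of $X$. The least squares residual sum of squares is $O_p(m)$. The constraint on $R^2$ therefore gives $|\Pi(\boldsymbol y-X\beta')|^2=O_p(L)$, uniformly over $(\beta',G)\in\mathcal C'$. Also $|\Pi(\boldsymbol y-X\beta)|=O_p(1)$. By (A3), with probability tending to one,
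$$\max_i|\boldsymbol x_i'(\beta'-\beta)|\le L^2/\sqrt m\quad\text{throughout }\mathcal C'.$$
A shift by $t$ moves $f_0$ by at most $C|t|$ in Hellinger distance. Sandwiching half-lines and using (6), we get $d(\hat F_{\beta'},F_0)\le\delta_m+CL^2/\sqrt m$. Thus every pair in $\mathcal C'$ has $G\in\mathcal N_m$, satisfies (A4), and has $M(\beta')=(1+o_p(1))T$, all uniformly.

*The limits.* Let $G\in\mathcal N_m$ and $M\le(\bar z+o(1))T$, where $0<\bar z\le1$. Let $N(t)$ be the expected number of $i$ with $\boldsymbol x_i'\beta'+\min(u_i,M)\ge tT$. Partition the range of $\min(u_i,M)/T$ by a finite grid in $[0,\bar z]$. Apply Proposition 2(a) and (A4) to each cell, and then refine the grid. This gives
$$\frac{\log N(t)}{L}\le1-\min_{0\le z\le\bar z}\Big\{U(z)+\frac{(t-z)_+^2}{v}\Big\}+o(1).$$
Consequently $N(t)\le km^{-c}$ whenever
$$t>\max_{0\le r'\le\min\{r,U(\bar z)\}}\{b(r')+\sqrt{v(r-r')}\}. \tag{14}$$

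With $\bar z=1$, the counting bound and $\alpha_{M(\beta')}\ge c/L$ give the upper half of (L1). Next take the sequence from Proposition 2(d), with $\bar z$ just above $z_1$. The right side of (14) tends to $a_v(r)$ as $\bar z\downarrow z_1$, so this sequence serves as $G_m^-$.

If $t<a_v(r)$, there are $z\in(0,z_1)$ and $t'>0$ with $z+t'>t$ and $z^2/\gamma+t'^2/v<r$. By Proposition 2(b) and (A4), the expected number of area means above $tT$ is at least $km^c$, uniformly over $\mathcal N_m$. This gives the lower half of (L1).

If $t<b_v(r)$, there are $z\in(0,1)$ and $t'>0$ with $z+t'>t$ and $U(z)+t'^2/v<r$. The same count, with Proposition 2(c), gives $G_m^+$.

*The threshold.* Put $w=\gamma+v$, $t=\sqrt{wr}$ and $z_0=\gamma t/w$. The function $\sqrt{\gamma r'}+\sqrt{v(r-r')}$ has maximum $t$, attained only at $r'=z_0^2/\gamma$. Hence $a_v(r)\le t\le b_v(r)$, and $a_v(r)=t$ exactly when $z_0\le z_1$.

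From the definition, $b_v(r)=t$ exactly when
$$U(z)+(t-z)^2/v\ge r\quad\text{for all }z\in[0,1]. \tag{15}$$
Completing the square gives
$$U(z)+\frac{(t-z)^2}v-r=\frac{w(z-z_0)^2}{\gamma v}-\frac{z^2-\gamma U(z)}{\gamma}.$$
The two conditions therefore hold together exactly when $z_0\le z-\sqrt{v\{z^2-\gamma U(z)\}/w}$ for all $z\in[z_1,1]$. This is the condition $r\le\kappa_v$.

*The largest area mean.* Let $r=1$. If $\sigma_x<\sigma$, then $w<1$ and $b_v(1)\ge b(1)=1>\sqrt w\ge a_v(1)$.

Suppose instead that $w\ge1$. Then $\gamma/w<\kappa$, so $a_v(1)=\sqrt w$. The sequence in Proposition 2(c) lies in $\mathcal N_m$, so its marginal law gives mass at most $m^{-y^2+o(1)}$ to $[yT,\infty)$ for $0<y\le1$. It follows that $U(z)+(y-z)^2/(1-\gamma)\ge y^2$. By (15), $b_{1-\gamma}(r')=\sqrt{r'}$ for every $r'$. Writing $v=(1-\gamma)+(w-1)$ and using the equality case of the Cauchy–Schwarz inequality twice,
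$$b_v(1)=\max_{0\le r'\le1}\{b_{1-\gamma}(r')+\sqrt{(w-1)(1-r')}\}=\sqrt w .\qquad□$$

### Proof of Theorem 5

Under $G_0$ we have $\hat\gamma\to\gamma$ in probability, and $\lambda^*$ is continuous. Hence $\hat\theta_{[k]}/T\to\{a(r)+b(r)\}/2$ in probability, and the same holds along every indistinguishable sequence. Along such a sequence, (L1) with arbitrary $\alpha$ shows that $\theta_{[k]}/T\in[a(r)-\varepsilon/2,\,b(r)+\varepsilon/2]$ with probability tending to one. This proves the first claim.

For any predictor, consider the event that it is at most $\{a(r)+b(r)\}T/2$. Its probability under $G_m^+$ and the probability of its complement under $G_m^-$ sum to $1-o(1)$. By (L2), in either case the error is at least $(\Delta-\varepsilon)T$, apart from an event of vanishing probability. For each $m$, choose the distribution with the larger of the two probabilities. □
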